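# ATTRACTION OF NEWTON METHOD TO DEGENERATE CRITICAL LAGRANGE MULTIPLIERS OF FULLY QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For fully quadratic equality-constrained problems, Izmailov and Uskov proved local convergence of Newton iterates to critical multipliers, with ratio 1/2. Their theorem requires, among other things, a simple zero of the determinant of the Hessian of the Lagrangian. We establish attraction to multiple zeros.

For one constraint, we assume only that this determinant does not vanish identically. Every critical multiplier then attracts the dual sequence, for any primal starting point outside at most three quadrics and any sufficiently close noncritical dual starting point. The exact primal and dual ratios depend only on the size $m$ of the largest Jordan block at the multiplier. The primal sequence tends to zero if $m\le7$, and to infinity if $m\ge8$.

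For any number $l$ of constraints, we consider a multiplier whose Hessian has corank at most $l$ and a feasible null vector at which the Newton matrix is singular only in the radial direction. This single multiplier attracts, with ratio $(\sqrt5-1)/2$, an open set of starting points having density one at the corresponding primal-dual pair.

**Key words:** quadratic optimization problem, Lagrange optimality system, critical Lagrange multiplier, Newton method, Jordan block, convergence rate.

**AMS subject classifications.** 49M15, 65H10, 90C55.

## 1 Introduction

When the constraints of an optimization problem are degenerate, the dual iterates of Newton-type methods tend to approach the critical multipliers introduced in [7], and superlinear convergence is lost; see [9, 10]. Actual attraction was first proved by Uskov [13], for fully quadratic problems with one constraint. Izmailov and Uskov [11, Theorem 3.1] treated any number of constraints, near a simple zero of the determinant of the Hessian of the Lagrangian. They observed numerically that a multiple zero can be a stronger attractor than the simple ones, and left multiple zeros unexamined.

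The later theory of Izmailov, Kurennoy and Solodov [8] builds on Griewank's work [5] and was extended in [3, 4]. It deals with general equations and covers some multiple zeros. It requires 2-regularity in a null direction of the Jacobian, and the ratio of convergence is again 1/2. Outside this setting, Newton's method can have other ratios, or fail to converge, as shown by Griewank and Osborne [6].

This paper proves attraction in situations where both the assumptions of [11] and 2-regularity fail. For one constraint, Theorem 3.1 covers every critical multiplier, provided the determinant is not identically zero. It does not require the primal starting point to be nearly a null vector of the Hessian. It gives the exact rates, and shows that the primal iterates can diverge while the dual ones converge.

For several constraints, some assumption on the multiplier is unavoidable. Theorem 4.1 weakens the assumptions of [11] so as to admit a class of multiple zeros. It shows that each member of this class has an open attraction domain of its own. The class contains the multiple zero observed in [11].

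To our knowledge, Theorem 3.1 for Jordan blocks of size at least two and Theorem 4.1(b) are new. References to [11] follow its preprint of December 28, 2012, and our description of [13] is based on its abstract.

## 2 Preliminaries

We consider the problem

$$\text{minimize}\quad \tfrac12\langle Ax,x\rangle\quad\text{subject to}\quad \tfrac12B[x,x]=0. \tag{2.1}$$

Here $B[x,y]=(\langle B_1x,y\rangle,\ldots,\langle B_lx,y\rangle)$, and $A,B_1,\ldots,B_l$ are real symmetric $n\times n$ matrices. Define the $l\times n$ matrix $B[x]$ by $B[x]y=B[x,y]$, and put

$$\lambda B=\sum_{i=1}^l\lambda_iB_i,\quad H(\lambda)=A+\lambda B,\quad \Delta(\lambda)=\det H(\lambda),\quad K(x,\lambda)=\begin{pmatrix}H(\lambda)&B[x]^{\rm T}\\ B[x]&0\end{pmatrix}.$$

The Lagrange system $H(\lambda)x=0$, $\frac12B[x,x]=0$ is solved by $(0,\lambda)$ for every $\lambda$. The multiplier $\lambda$ is *critical* if $\Delta(\lambda)=0$. The Newton iteration for this system is

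$$H(\lambda^k)x^{k+1}+B[x^k]^{\rm T}(\lambda^{k+1}-\lambda^k)=0,\qquad B[x^k,x^{k+1}]=\tfrac12B[x^k,x^k]. \tag{2.2}$$

We call a step *well-defined* if $K(x^k,\lambda^k)$ is nonsingular. Multiplying $x^0$ by a nonzero number multiplies all $x^k$ by that number and leaves all $\lambda^k$ unchanged. Thus only the direction of $x^0$ matters.

For a unit vector $\bar\xi\in\ker H(\bar\lambda)$, the assumptions of [11, Theorem 3.1] are

$$\operatorname{corank}H(\bar\lambda)=1,\qquad B[\bar\xi,\bar\xi]\ne0,\qquad \det K(\bar\xi,\bar\lambda)\ne0. \tag{2.3}$$

The first two together mean that $\Delta'(\bar\lambda)\ne0$. The third is condition (3.15) of [11], rewritten using Lemma 3.4 there and Schur's determinant formula. The pair $(x^0/\|x^0\|,\lambda^0)$ must be close to $(\bar\xi,\bar\lambda)$, and $\|\lambda^1-\lambda^0\|/|\Delta(\lambda^0)|$ must obey a prescribed bound. The conclusion is convergence to $(0,\lambda^*)$ for some nearby critical $\lambda^*$, with primal and dual ratios 1/2.

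Let $V=\ker H(\bar\lambda)$. The 2-regularity assumption of [8] at $(0,\bar\lambda)$, in a direction $(\xi,\eta)\in V\times\mathbb R^l$, says here that

$$\text{the bilinear form of }\begin{pmatrix}\eta B&B[\xi]^{\rm T}\\ B[\xi]&0\end{pmatrix}\text{ is nondegenerate on }V\times\mathbb R^l. \tag{2.4}$$

This forces $B[\xi]V=\mathbb R^l$. In the next two examples, (2.3) fails, and (2.4) fails in every direction. Throughout,

$$\tau=(\sqrt5-1)/2,\qquad \varphi=1/\tau=1+\tau.$$

**Example 2.1** Consider minimizing $\frac12x_1^2$ subject to $x_1x_2=0$. Then $\Delta(\lambda)=-\lambda^2$. Since $\tau^2+\tau=1$, the sequence $x^k=(\tau^{2k},\tau^k)$, $\lambda^k=-\tau^{k-1}$ satisfies (2.2). Its ratio is $\tau$ rather than 1/2. The same number is known as the ratio of Broyden's method at certain singular roots [2].

**Example 2.2** ([10, Example 2.2], [11, Example 3.1]) Consider the problem

$$\text{minimize}\quad x_1^2-x_2^2+x_3^2\quad\text{subject to}\quad x_1^2+x_2^2-x_3^2=0,\quad x_1x_3=0.$$

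The critical multipliers form the line $\lambda_1=1$ and the ellipse $4\lambda_1^2+\lambda_2^2=4$. These touch at $\bar\lambda=(1,0)$, the especially attractive multiplier reported in [11]. Here $H(\bar\lambda)=\operatorname{diag}(4,0,0)$, and the form of $B_2$ vanishes on $V$.

The third example shows that for $l\ge2$ a critical multiplier need not attract anything.

**Example 2.3** Consider minimizing $\frac12(x_1^2+x_2^2)$ subject to $\frac12x_1^2=0$, $\frac12x_2^2=0$. The critical multipliers fill the lines $\lambda_1=-1$ and $\lambda_2=-1$. Each well-defined step halves both $\lambda_1+1$ and $\lambda_2+1$, so the only possible dual limit is $(-1,-1)$.

Section 3 treats one constraint, and Section 4 treats any number of constraints. The identity matrix is denoted by $E$. Measure is Lebesgue measure. A set has *density one* at a point if the fraction of a ball around that point which it occupies tends to 1 as the radius tends to 0.

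## 3 Attraction domains for one constraint

In this section $l=1$, so $B$ is a symmetric matrix, and we write $\lambda_k$ for the dual iterates. We assume that $\Delta\not\equiv0$; otherwise all multipliers are critical. Fix a critical multiplier $\bar\lambda$. Replacing $A$ by $H(\bar\lambda)$, we take $\bar\lambda=0$ everywhere except in the statement of Theorem 3.1.

As in [11, Section 4], put $\Pi(\lambda)=H(\lambda)^{-1}B$. For noncritical $\lambda$ we have $\det K(x,\lambda)=-\Delta(\lambda)\langle Bx,\Pi(\lambda)x\rangle$, and (2.2) becomes

$$\lambda_{k+1}=t_k\lambda_k,\qquad x^{k+1}=(1-t_k)\lambda_k\Pi(\lambda_k)x^k,\qquad 1-t_k=\frac{\langle Bx^k,x^k\rangle}{2\langle Bx^k,\lambda_k\Pi(\lambda_k)x^k\rangle}. \tag{3.1}$$

We will eliminate $x^k$ and obtain, up to a small error, an order-preserving recursion for the dual iterates.

For a nonempty list $Z=(z_1,\ldots,z_s)$, the complete symmetric polynomials $h_j(Z)$ are defined by $\prod_i(1-z_it)^{-1}=\sum_jh_j(Z)t^j$. Directly from this definition,

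$$h_j(Z,w)=\sum_{i=0}^jw^ih_{j-i}(Z)=h_j(Z)+wh_{j-1}(Z,w). \tag{3.2}$$

If all entries of $Z$ are positive and $z$ is one of them, then

$$z^ih_{j-i}(Z)\le h_j(Z)\quad(0\le i\le j),\qquad h_{j-1}(Z)h_{j+1}(Z)\le h_j(Z)^2. \tag{3.3}$$

The first inequality follows by comparing monomials. The second holds because, by the Jacobi–Trudi identity, $h_j^2-h_{j-1}h_{j+1}$ is a Schur polynomial and so has nonnegative coefficients [12, Ch. I, §§3, 5].

**Lemma 3.1** *The matrices $\Pi(\lambda)$ commute, the matrices $B\Pi(\lambda)$ are symmetric, and $\Pi$ has a pole at $0$. Let $m$ be its order, and put*

$$d=m-1,\qquad \Gamma=\lim_{\lambda\to0}\lambda^m\Pi(\lambda),\qquad \kappa(x)=\langle Bx,\Gamma x\rangle.$$

*(a) $H(0)\Gamma=0$ and $\kappa\not\equiv0$. If $m=1$, then also $2\kappa(x)-\langle Bx,x\rangle\not\equiv0$.*

*(b) There exist $\varepsilon_0,c>0$ with the following property. Let $s\ge1$, and let $\alpha_1,\ldots,\alpha_s$ satisfy $0<|\alpha_i|\le\varepsilon_0$ and, if $d\ge1$, have a common sign. Then all $\alpha_i$ are noncritical, and*

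$$\left\|\frac{\prod_{i=1}^s\alpha_i\Pi(\alpha_i)}{h_d(1/\alpha_1,\ldots,1/\alpha_s)}-\Gamma\right\|\le c\min_i|\alpha_i|. \tag{3.4}$$

**Proof.** Fix a noncritical $\mu$ and put $T=\Pi(\mu)$. Then

$$H(\lambda)=H(\mu)(E+(\lambda-\mu)T),\qquad \Pi(\lambda)=(E+(\lambda-\mu)T)^{-1}T.$$

Hence the matrices $\Pi(\lambda)$ commute, and $1/\mu$ is an eigenvalue of $T$. Symmetry of $B\Pi(\lambda)=BH(\lambda)^{-1}B$ is evident.

Let $P$ be the spectral projector of $T$ for the eigenvalue $1/\mu$. On $\operatorname{im}P$, the operator $N=\mu E-T^{-1}$ is nilpotent and $\Pi(\lambda)=(\lambda E-N)^{-1}$. The matrix $Q(\lambda)=\Pi(\lambda)(E-P)$ is bounded near $0$. Thus $\Pi$ has a pole, its order $m$ is the nilpotency index of $N$, and $\Gamma=N^dP$.

We have $H(0)\Gamma=\lim\lambda^mB=0$. The matrix $B=H(\mu)T$ is injective on $\operatorname{im}P$, so the symmetric matrix $B\Gamma$ is nonzero, and $\kappa\not\equiv0$. If $m=1$, then $\Gamma=P$ and $(2B\Gamma-B)P=BP\ne0$. This proves (a).

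Multiplying separately on $\operatorname{im}P$ and $\ker P$ gives

$$\prod_i\alpha_i\Pi(\alpha_i)=\sum_{j=0}^dh_j(1/\alpha_1,\ldots,1/\alpha_s)N^jP+\prod_i\alpha_iQ(\alpha_i).$$

Choose $\varepsilon_0\le1$ so that every $\alpha$ with $0<|\alpha|\le\varepsilon_0$ is noncritical and satisfies $\|\alpha Q(\alpha)\|\le1$. The last product is then $O(\min_i|\alpha_i|)$, uniformly in $s$. By (3.3), $|h_d|\ge1$ and $|h_j/h_d|\le\min_i|\alpha_i|$ for $j<d$. This gives (3.4). ∎

We call $m$ the *index* of the multiplier. It is the size of the largest Jordan block of the pencil $H(\lambda)$ at $\bar\lambda$.

For $k\ge1$ and positive $z_0,\ldots,z_k$, let $Z=(z_0,z_0,\ldots,z_{k-1},z_{k-1})$, and define

$$\rho_k(z_0,\ldots,z_k)=\frac{h_d(Z)}{h_d(Z,z_k)},\qquad F_k(z_0,\ldots,z_k)=\frac{z_k}{1-\rho_k/2}.$$

**Lemma 3.2** *It holds that*

$$1\le1/\rho_k\le\sum_{i=0}^d(z_k/z_{k-1})^i. \tag{3.5}$$

*The derivatives $p_j=\partial\log F_k/\partial\log z_j$ satisfy*

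$$\sum_{j=0}^kp_j=1,\qquad p_k\ge\tfrac12,\qquad 0\le p_j\le 2d\,z_j/z_{k-1}\quad(j<k).$$

**Proof.** If $d=0$, then $\rho_k=1$ and $F_k=2z_k$. Let $d\ge1$, and write $\rho=\rho_k$. By (3.2),

$$\frac1\rho=\sum_{i=0}^dz_k^i\,\frac{h_{d-i}(Z)}{h_d(Z)}, \tag{3.6}$$

so (3.5) follows from (3.3). Since $F_k$ is homogeneous of degree one, $\sum p_j=1$. Moreover, with $\delta_{jk}$ the Kronecker symbol,

$$p_j=\delta_{jk}+\frac{\rho}{2-\rho}\,\frac{\partial\log\rho}{\partial\log z_j}. \tag{3.7}$$

Regard the entries of $Z$ as independent variables, and let $z$ be one of them. Differentiating the generating function gives

$$D_a:=\frac{\partial\log h_a(Z)}{\partial\log z}=\sum_{i=1}^az^i\,\frac{h_{a-i}(Z)}{h_a(Z)}. \tag{3.8}$$

By (3.3), $h_{a-1}/h_a$ is nondecreasing in $a$, and hence so is $D_a$. Therefore every term in (3.6) is nonincreasing in $z$. Since $h_d(Z,z_k)$ increases with $z$, we obtain

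$$0\le\frac{\partial\log\rho}{\partial\log z}\le D_d\le\sum_{i=1}^d\Big(\frac{z}{\max Z}\Big)^i\le\frac{dz}{z_{k-1}}.$$

Each $z_j$ with $j<k$ occurs twice in $Z$, so (3.7) gives the bounds on $p_j$.

Finally, (3.2) gives $z_kh_{d-1}(Z,z_k)/h_d(Z,z_k)=1-\rho$. Apply (3.8) to the list $(Z,z_k)$, and use the consequence $h_{d-i}/h_d\le(h_{d-1}/h_d)^i$ of (3.3):

$$-\frac{\partial\log\rho}{\partial\log z_k}\le\sum_{i\ge1}(1-\rho)^i=\frac{1-\rho}{\rho}.$$

By (3.7), $p_k\ge1/(2-\rho)\ge1/2$. ∎

We next introduce the ratios of convergence. For $q\in(0,1]$, put

$$e_1(q)=1,\qquad e_{j+1}(q)=\frac{e_j(q)+q^j}{1+e_j(q)}. \tag{3.9}$$

**Lemma 3.3** *For each $m\ge1$, the equation*

$$2(1-q)e_m(q)=q^{m-1} \tag{3.10}$$

*has a unique root $\theta_m\in(0,1)$. These roots increase strictly from $\theta_1=1/2$ and tend to $1$. The numbers*

$$r_m=\frac{1-\theta_m}{\theta_m^{m-1}}=\frac1{2e_m(\theta_m)}$$

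*also increase strictly, and $r_7<1<r_8$.*

**Proof.** The functions $f_j=e_j/q^{j-1}$ satisfy

$$f_1=1,\qquad f_{j+1}=\frac{1+f_j/q}{1+q^{j-1}f_j}.$$

For $q<1$, the expression $(1+f/q)/(1+q^{j-1}f)$ increases strictly in $f>0$ and in $j$, and decreases in $q$. Also $f_2>f_1$. By induction, $f_j(q)$ is nonincreasing in $q$ and strictly increasing in $j$. It tends to infinity with $j$, because a finite limit would be a positive solution of $f=1+f/q$.

Equation (3.10) reads $\psi_m(q)=1$, where $\psi_m=2(1-q)f_m$. This function is continuous and strictly decreasing, with $\psi_m(1/2)\ge1$ and $\psi_m(1)=0$. All assertions about $\theta_m$ follow.

For $q<1$, the right-hand side of (3.9) increases strictly in $e_j$ and in $q^j$. Let $q=\theta_m$, and define $\tilde q\in(0,1)$ by $(1-\tilde q)/\tilde q^m=r_m$. Then $\tilde q>q$, and

$$\tilde q^m=(1-\tilde q)/r_m<(1-q)/r_m=q^{m-1}.$$

Dividing by $\tilde q^{m-1-j}\ge q^{m-1-j}$ gives $\tilde q^{j+1}<q^j$ for $1\le j\le m-1$. Starting from $e_2(\tilde q)<1=e_1(q)$, induction yields $e_{m+1}(\tilde q)<e_m(q)$. Thus $\psi_{m+1}(\tilde q)=2r_me_{m+1}(\tilde q)<1$. Hence $\theta_{m+1}<\tilde q$, and $r_{m+1}>r_m$.

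For $q=7/9$, rounding down at each step of (3.9) gives the lower bounds

$$0.888,\quad0.790,\quad0.704,\quad0.627,\quad0.560,\quad0.5008$$

for $e_2,\ldots,e_7$. Since also $1-q>q^6$, we have $\psi_7(q)>1$. Thus $\theta_7>q$ and $e_7(\theta_7)>1/2$, that is, $r_7<1$.

For $q=4/5$, rounding up gives the upper bounds

$$0.90,\quad0.82,\quad0.74,\quad0.67,\quad0.60,\quad0.54,\quad0.49$$

for $e_2,\ldots,e_8$. Since $1-q<q^7$, we have $\psi_8(q)<1$. Thus $\theta_8<q$ and $e_8(\theta_8)<1/2$, that is, $r_8>1$. ∎

**Lemma 3.4** *With $\theta=\theta_m$, it holds that*

$$\log F_k(1,\theta^{-1},\ldots,\theta^{-k})=-(k+1)\log\theta+O(\theta^k).$$

**Proof.** Put

$$g(t)=\prod_{i\ge1}(1-\theta^it)^{-2}=\sum_jg_jt^j,\qquad \frac{g(t)}{1-t}=\sum_j\hat g_jt^j.$$

Truncating the product at $i=k$ changes each fixed coefficient by $O(\theta^k)$. By homogeneity,

$$\rho_k(1,\theta^{-1},\ldots,\theta^{-k})=g_d/\hat g_d+O(\theta^k).$$

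For $j\ge1$ we have $\hat g_j-g_j=\hat g_{j-1}$. The identity $(1-t)g(t/\theta)=g(t)/(1-t)$ gives $g_j-\theta^j\hat g_j=\theta g_{j-1}$. Solving these two equations, we find

$$(1-\theta^j)\hat g_j=\hat g_{j-1}+\theta g_{j-1},\qquad (1-\theta^j)g_j=\theta^j\hat g_{j-1}+\theta g_{j-1}.$$

Comparison with (3.9) shows by induction that $\theta^j\hat g_j/g_j=e_{j+1}(\theta)$. By (3.10), $g_d/\hat g_d=2(1-\theta)$. Hence $1-\rho_k/2=\theta+O(\theta^k)$, as required. ∎

Order-preserving homogeneous maps are nonexpansive in logarithmic coordinates; this principle is due to Crandall and Tartar [1]. To get convergence from it, we use the following averaging lemma.

**Lemma 3.5** *Let $v_{k+1}=\sum_{j=0}^kp_{kj}v_j+\epsilon_k$ for $k\ge1$, where $\sum|\epsilon_k|<\infty$. Suppose that, for some $c>0$ and $\gamma\in(0,1)$,*

$$\sum_{j=0}^kp_{kj}=1,\qquad p_{kk}\ge\tfrac12,\qquad 0\le p_{kj}\le c\gamma^{k-j}.$$

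*Then $\{v_k\}$ converges.*

**Proof.** The quantity $\max_{j\le k}|v_j|$ grows by at most $|\epsilon_k|$ at step $k$, so the sequence is bounded. Subtracting a constant, assume that $\limsup v_k=0$, and let $|v_k|\le M$.

Since $\max\{v_j,0\}\to0$ and the weights decay geometrically,

$$v_{k+1}\le\tfrac12\min\{v_k,0\}+o(1).$$

Thus $v_{k_i}\to0$ along a subsequence implies $v_{k_i-1}\to0$, and then $v_{k_i-j}\to0$ for each fixed $j$. Consequently, for any $\delta>0$ and any positive integer $s$, there are arbitrarily large $k_1$ such that $v_j\ge-\delta$ for $k_1-s\le j\le k_1$.

For $k\ge k_1$, put $b_k=\min\{0,v_{k_1-s},\ldots,v_k\}$. Then

$$b_{k+1}\ge b_k-\frac{Mc\,\gamma^{k-k_1+s}}{1-\gamma}-|\epsilon_k|.$$

Summing over $k$ gives

$$\liminf v_k\ge-\delta-\frac{Mc\,\gamma^s}{(1-\gamma)^2}-\sum_{k\ge k_1}|\epsilon_k|.$$

The right-hand side can be made arbitrarily close to zero. ∎

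Let $\mathcal X$ be the set of $x\in\mathbb R^n$ satisfying

$$\langle Bx,x\rangle\ne0,\qquad \kappa(x)\ne0,\qquad\text{and, if }m=1,\quad \langle Bx,x\rangle\ne2\kappa(x). \tag{3.11}$$

By Lemma 3.1(a), $\mathcal X$ is the complement of at most three proper quadrics. In particular, it is open, dense, and of full measure.

**Proposition 3.1** *For every compact $\mathcal K\subset\mathcal X$ there exist $\varepsilon>0$ and $\bar q\in(0,1)$ with the following property. If $x^0\in\mathcal K$ and $0<|\lambda_0|\le\varepsilon$, then all steps (3.1) are well-defined, $t_0\ne0,1$, and $t_k\in[1/3,\bar q]$ for $k\ge1$. If $d\ge1$, then $t_0>0$. Moreover, the numbers $z_k=1/|\lambda_k|$ satisfy*

$$\log z_{k+1}=\log F_k(z_0,\ldots,z_k)+O(\bar q^{\,k}),\qquad k\ge1. \tag{3.12}$$

**Proof.** All estimates below are uniform in $x^0\in\mathcal K$ and in $k$. By (3.4) with $s=1$, the first step is well-defined for small $\varepsilon$, and

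$$1-t_0=\frac{\lambda_0^d\langle Bx^0,x^0\rangle}{2(\kappa(x^0)+O(|\lambda_0|))}\ne0.$$

If $d\ge1$, then $t_0$ is close to $1$. If $d=0$, then $t_0$ is bounded, and is separated from zero by (3.11). In both cases $c_0\le|t_0|\le1/c_0$ for some $c_0\in(0,1/3]$ that is independent of small $\varepsilon$. Put

$$\underline\rho=\Big(\sum_{i=0}^dc_0^{-i}\Big)^{-1},\qquad \bar q=1-\underline\rho/3,$$

and require $\varepsilon/c_0\le\varepsilon_0$.

Suppose that $k\ge1$ steps are well-defined, with $t_i\in[1/3,\bar q]$ for $1\le i<k$. Then $0<|\lambda_i|\le\varepsilon/c_0$ for $i\le k$, and these $\lambda_i$ have a common sign if $d\ge1$. By (3.1),

$$x^k=\Big(\prod_{i<k}(1-t_i)\Big)M_kx^0,\qquad M_k=\prod_{i<k}\lambda_i\Pi(\lambda_i). \tag{3.13}$$

Lemma 3.1 gives $M_k^{\rm T}B=BM_k$. Hence the quotient in (3.1) equals

$$\frac{\langle Bx^0,M_k^2x^0\rangle}{2\langle Bx^0,M_k^2\lambda_k\Pi(\lambda_k)x^0\rangle}.$$

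Apply (3.4) to the two matrix products. Since $\kappa$ is separated from zero on $\mathcal K$, the denominator is nonzero for small $\varepsilon$. The next step is therefore well-defined, and

$$1-t_k=\tfrac12\rho_k(z_0,\ldots,z_k)\big(1+O(|\lambda_{k-1}|)\big). \tag{3.14}$$

Choose $\varepsilon$, independently of $k$, so that the $O$-term has modulus at most $1/3$. Since $z_k/z_{k-1}\le1/c_0$, (3.5) gives $\underline\rho\le\rho_k\le1$. Thus $1-t_k\in[\underline\rho/3,2/3]$, which completes the induction.

It follows that $\lambda_k=O(\bar q^{\,k})$, and (3.14) now gives (3.12). ∎

The main result of this section is the following.

**Theorem 3.1** *Let $l=1$ and $\Delta\not\equiv0$. Let $\bar\lambda$ be any critical multiplier, let $m$ be its index, put $\Gamma=\lim_{\lambda\to\bar\lambda}(\lambda-\bar\lambda)^mH(\lambda)^{-1}B$, and define $\mathcal X$ by (3.11).*

*Then for every compact $\mathcal K\subset\mathcal X$ there exists $\varepsilon>0$ such that, whenever $x^0$ is a nonzero multiple of a point of $\mathcal K$ and $0<|\lambda_0-\bar\lambda|\le\varepsilon$, all Newton steps are well-defined and the following hold, with $\theta_m$ and $r_m$ from Lemma 3.3.*

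*(a) The sequence $(\lambda_k-\bar\lambda)/\theta_m^k$ has a finite nonzero limit. In particular, $\lambda_k\to\bar\lambda$ with exact ratio $\theta_m$.*

*(b) The directions $x^k/\|x^k\|$ converge to one of the vectors $\pm\Gamma x^0/\|\Gamma x^0\|\in\ker H(\bar\lambda)$, and $\|x^{k+1}\|/\|x^k\|\to r_m$.*

*(c) If $m\le7$, then $x^k\to0$. If $m\ge8$, then $\|x^k\|\to\infty$.*

**Proof.** By scaling, assume that $x^0\in\mathcal K$, and apply Proposition 3.1. Put $\theta=\theta_m$, $\gamma=\max\{\theta,\bar q\}$, and $v_k=\log z_k+k\log\theta$.

Subtract the relation in Lemma 3.4 from (3.12), and apply the mean-value theorem in logarithmic coordinates. This gives

$$v_{k+1}=\sum_{j=0}^kp_{kj}v_j+O(\gamma^k).$$

Here $p_{kj}$ are the derivatives from Lemma 3.2 at a point with coordinates $\tilde z_j=z_j^\alpha\theta^{-j(1-\alpha)}$, where $\alpha\in[0,1]$ depends on $k$. By Proposition 3.1, $\tilde z_j/\tilde z_{k-1}\le c\gamma^{k-j}$ for $j<k$, with $c$ independent of $j$ and $k$. Lemmas 3.2 and 3.5 show that $\{v_k\}$ converges. The sign of $\lambda_k$ is constant for $k\ge1$, so $\lambda_k/\theta^k\to b\ne0$. This proves (a), and gives $t_k\to\theta$.

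By (3.4),

$$M_kx^0=h_d(1/\lambda_0,\ldots,1/\lambda_{k-1})\big(\Gamma x^0+o(1)\big),$$

and $\Gamma x^0\ne0$ because $\kappa(x^0)\ne0$. For each fixed $i$, the number $\theta^k/\lambda_{k-i}$ tends to $\theta^i/b$. Its modulus is at most a constant times $\theta^i$, uniformly in $k\ge i$. By dominated convergence,

$$\theta^{dk}h_d(1/\lambda_0,\ldots,1/\lambda_{k-1})\to b^{-d}h_d(\theta,\theta^2,\ldots)\ne0.$$

Together with (3.13), this proves convergence of the directions, and shows that $\|x^{k+1}\|/\|x^k\|\to(1-\theta)/\theta^d=r_m$. Assertion (c) follows from Lemma 3.3. ∎

The first ratios, rounded to three decimals, are listed below. In particular, $\theta_2=r_2=\tau$, as in Example 2.1.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\theta_m$ | 0.500 | 0.618 | 0.676 | 0.713 | 0.740 | 0.762 | 0.778 | 0.792 |
| $r_m$ | 0.500 | 0.618 | 0.710 | 0.790 | 0.863 | 0.931 | 0.996 | 1.057 |

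No multiplier of index $m\ge2$ satisfies (2.3) or (2.4). Indeed, for $v\in V$ we have $\Pi(\lambda)v=v/\lambda$, so $\Gamma v=0$. Any nonzero $e=\Gamma x\in V$ therefore satisfies $\langle Be,v\rangle=\langle Bx,\Gamma v\rangle=0$ for all $v\in V$. This contradicts both conditions.

Every index occurs, as the next example shows.

**Example 3.1** Let $n=m$, and consider the problem

$$\text{minimize}\quad-\tfrac12\sum_{i+j=m+2}x_ix_j\quad\text{subject to}\quad\tfrac12\sum_{i+j=m+1}x_ix_j=0.$$

Here $H(\lambda)=B(\lambda E-N)$, where $Nx=(x_2,\ldots,x_m,0)$. The only critical multiplier is $0$, its index is $m$, and $\kappa(x)=x_m^2$.

Let $m\ge8$, and take any infeasible $x^0$ with $x_m^0\ne0$, however small its norm. For all sufficiently small $\lambda_0\ne0$, the dual sequence converges to $0$ while $\|x^k\|\to\infty$. Thus the dual conclusion of [11, Theorem 3.1] extends to all indices, but its primal conclusion does not.

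## 4 Attraction domains for several constraints

Now let $l\ge1$ be arbitrary. Fix a critical multiplier $\bar\lambda$ and a unit vector $\bar\xi\in\ker\bar H$, where $\bar H=H(\bar\lambda)$. We replace (2.3) by the weaker assumption

$$\operatorname{corank}\bar H\le l,\qquad \ker K(\bar\xi,\bar\lambda)\subset\operatorname{span}\{(\bar\xi,0)\}. \tag{4.1}$$

The matrix $K(\bar\xi,\bar\lambda)$ sends $(\bar\xi,0)$ to $(0,B[\bar\xi,\bar\xi])$. Under (4.1) it is therefore nonsingular if $\bar\xi$ is infeasible, and has a one-dimensional kernel if $\bar\xi$ is feasible. Both cases rely on a standard contraction argument near a set of fixed points.

**Lemma 4.1** *Let $G$ and $R$ be continuous maps defined near a point $u^*$ of a finite-dimensional real or complex space, with $R(u^*)=0$. Suppose that, as $u\to u^*$,*

$$G(u)-u=O(\|R(u)\|),\qquad R(G(u))=LR(u)+o(\|R(u)\|),$$

*where the matrix $L$ has spectral radius less than $1$.*

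*Then for every neighborhood $U$ of $u^*$ there is an open ball $U_0$ centered at $u^*$ such that the iterates $u^{k+1}=G(u^k)$, $u^0\in U_0$, stay in $U$ and converge to a zero of $R$ in $U$. The convergence is uniform in $u^0$, and $\|R(u^k)\|$ decays geometrically.*

**Proof.** Choose a norm and a number $\gamma$ with $\|L\|<\gamma<1$. On a closed ball in $U$, of some radius $\delta$ about $u^*$, we have $\|G(u)-u\|\le c\|R(u)\|$ and $\|R(G(u))\|\le\gamma\|R(u)\|$. Choose $U_0$ so that

$$\|u^0-u^*\|+c\|R(u^0)\|/(1-\gamma)\le\delta\quad\text{for all }u^0\in U_0.$$

By induction, the iterates stay in the closed ball, $\|R(u^k)\|\le\gamma^k\|R(u^0)\|$, and $\|u^{k+1}-u^k\|\le c\gamma^k\|R(u^0)\|$. ∎

The infeasible case is close to the one studied in [11]. We include it for completeness and for comparison with the feasible case.

**Proposition 4.1** *Assume (4.1) and $B[\bar\xi,\bar\xi]\ne0$. There is a ball $U_0$ centered at $(\bar\xi,\bar\lambda)$ such that, for $(x^0,\lambda^0)\in U_0$, all Newton steps are well-defined, $\lambda^k$ converges to a critical multiplier $\lambda^*$, and $2^kx^k$ converges to a nonzero vector in $\ker H(\lambda^*)$. Unless the dual sequence is constant, $2^k(\lambda^k-\lambda^*)$ has a nonzero limit.*

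*If $\operatorname{corank}\bar H<l$, then the points of $U_0$ leading to any prescribed $\lambda^*$ form a null set.*

**Proof.** Put $R(\xi,\lambda)=H(\lambda)\xi$. In terms of $\xi^k=2^kx^k$, iteration (2.2) is the map $G(\xi,\lambda)=(\xi+\zeta,\lambda+\eta)$, where

$$K(\xi,\lambda)\begin{pmatrix}\zeta\\2\eta\end{pmatrix}=-\begin{pmatrix}R(\xi,\lambda)\\0\end{pmatrix}.$$

Let $Y(\xi,\lambda)$ be the lower left block of $K(\xi,\lambda)^{-1}$. Then

$$YB[\xi]^{\rm T}=E,\qquad \eta=-\tfrac12YR,\qquad R(G(\xi,\lambda))=-B[\xi-\zeta]^{\rm T}\eta. \tag{4.2}$$

Lemma 4.1 applies with $L=\frac12B[\bar\xi]^{\rm T}Y(\bar\xi,\bar\lambda)$, because $2L$ is a projector. This proves the convergence of $(\xi^k,\lambda^k)$.

Relations (4.2) also give

$$\eta^{k+1}=\tfrac12\big(E-2Y(\xi^{k+1},\lambda^{k+1})B[\zeta^k]^{\rm T}\big)\eta^k.$$

For small $U_0$, the matrices in parentheses are invertible, and their deviations from $E$ are summable. Hence $2^k\eta^k$ tends to some $\eta^*$, which is nonzero unless all $\eta^k$ vanish. Summing the steps gives $2^k(\lambda^k-\lambda^*)\to-2\eta^*$.

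The map $G$ is rational, and Lemma 4.1 applies also in a complex neighborhood. After shrinking $U_0$, the limit $\lambda^*$ is thus an analytic function of the starting point, being a uniform limit of holomorphic functions.

The derivative of $R$ is the first block row of $K$, so it is surjective. The zeros of $R$ near $(\bar\xi,\bar\lambda)$ therefore form an $l$-dimensional manifold of fixed points of $G$. If $\lambda^*$ were constant, this manifold would lie in $\ker\bar H\times\{\bar\lambda\}$. When $\operatorname{corank}\bar H<l$, the analytic map $\lambda^*$ is consequently nonconstant, and its level sets are null. ∎

For the feasible case we first need to understand one scalar iteration. Put $\chi(\beta)=2-1/\beta^2$. Let $\mathcal C$ be the set of $\beta\in[-1,1]$ whose iterates under $\chi$ stay in $[-1,1]$ as long as they are defined, that is, forever or until they reach $0$.

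**Lemma 4.2** *The set $\mathcal C$ is compact, has measure zero, and contains $0$ and $\pm1$. If $\beta\notin\mathcal C$, then its iterates are all defined, avoid $\mathcal C$, and converge geometrically to $\varphi$.*

**Proof.** The complement of $\mathcal C$ is open by continuity, and $\chi(\pm1)=1$. Since $|\beta|>1$ implies $\chi(\beta)\in(1,2)$, we have $\mathcal C\setminus\{0\}=\chi^{-1}(\mathcal C)$. The two inverse branches of $\chi$ are $\pm(2-t)^{-1/2}$. Therefore

$$\operatorname{meas}\mathcal C=\int_{\mathcal C}(2-t)^{-3/2}\,dt.$$

The integrand is less than $1$ on $[-1,1)$, so $\operatorname{meas}\mathcal C=0$.

An orbit starting outside $\mathcal C$ eventually enters $(1,2)$. There $\chi$ is increasing, and

$$\chi(\beta)-\beta=(\beta-1)(\varphi-\beta)(\beta+\tau)/\beta^2.$$

The orbit thus converges to $\varphi$. The convergence is geometric because $\chi'(\varphi)=2\tau^3<1$. ∎

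Until the statement of Theorem 4.1, assume (4.1) and $B[\bar\xi,\bar\xi]=0$. Put

$$C=B[\bar\xi],\qquad W=\bar\xi^{\perp},\qquad \mathcal E=W\times\mathbb R^l.$$

The symmetric matrix $K(\bar\xi,\bar\lambda)$ is invertible on $\mathcal E$. Write the preimage of $(0,a)$ in $\mathcal E$ as $(Ja,-Sa)$. This defines matrices $J$ and $S$ with

$$CJ=E,\qquad \bar HJ=C^{\rm T}S,\qquad S=J^{\rm T}\bar HJ. \tag{4.3}$$

We have $S\ne0$. Otherwise $\ker\bar H$ would contain $\bar\xi$ and the $l$-dimensional space $\operatorname{im}J\subset W$, contradicting (4.1).

For $(w,\mu)\in\mathcal E$, use the notation

$$a=Cw,\qquad p=\langle\mu,a\rangle,\qquad q=\langle Sa,a\rangle,\qquad \beta=1-q/p,$$

and define

$$\mathcal U=\{(w,\mu)\in\mathcal E\mid p\ne0,\ \beta\notin\mathcal C\}.$$

This is an open cone, and $q\ne0$ on it because $1\in\mathcal C$. It has full measure. Indeed, $q\ne0$ for almost every $w$, since $CW=\mathbb R^l$ and $S\ne0$. For such $w$, $p$ is a nonzero linear function of $\mu$, and its excluded values form a null set by Lemma 4.2.

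In the spirit of [5], we now separate the distance to $(\bar\xi,\bar\lambda)$ from the direction of approach.

**Lemma 4.3** *On an open neighborhood of $\mathcal U\times\{0\}$ in $\mathcal E\times\mathbb R$, there are a smooth function $\sigma$, nowhere equal to $1$, and a smooth map $G(w,\mu,\varepsilon)=(w^+,\mu^+,\tau\varepsilon)$ with the following properties.*

*For $\varepsilon\ne0$, the Newton step from $(\bar\xi+\varepsilon w,\bar\lambda+\varepsilon\mu)$ is well-defined and leads to*

$$\big((1-\sigma)(\bar\xi+\tau\varepsilon w^+),\ \bar\lambda+\tau\varepsilon\mu^+\big).$$

*For $\varepsilon=0$,*

$$\sigma=\frac1{1+\beta},\qquad w^+=\frac{\varphi}{\beta}Ja,\qquad \mu^+=\frac{\varphi}{1+\beta}(\mu-Sa). \tag{4.4}$$

**Proof.** Seek the next iterate in the form $((1-\sigma)\bar\xi+\varepsilon y,\ \bar\lambda+\varepsilon\mu')$ with $y\in W$. Let $P_W$ be the orthogonal projector onto $W$. Split the first equation in (2.2) into its components along $W$ and $\bar\xi$, and use $\bar H\bar\xi=0$ and $C\bar\xi=0$. After cancelling powers of $\varepsilon$, system (2.2) becomes

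$$\begin{aligned}
\bar Hy+C^{\rm T}\mu'-\sigma C^{\rm T}\mu+\varepsilon P_W\big((\mu B)y+((\mu'-\mu)B)w\big)&=0,\\
\langle\mu,Cy\rangle+\langle\mu'-\mu,a\rangle&=0,\\
Cy-\sigma a+\varepsilon\big(B[w,y]-\tfrac12B[w,w]\big)&=0.
\end{aligned}$$

This is a square linear system for $(y,\mu',\sigma)$, with coefficients polynomial in $(w,\mu,\varepsilon)$.

Let $\varepsilon=0$. By (4.3) and the invertibility of $K(\bar\xi,\bar\lambda)$ on $\mathcal E$, the first and third equations are equivalent to $(y,\mu')=\sigma(Ja,\mu-Sa)$. The second then reads $\sigma(2p-q)=p$. On $\mathcal U$ we have $\beta\ne0,-1$, so the solution is unique, with $\sigma=1/(1+\beta)\ne1$.

The system is therefore nonsingular near $\mathcal U\times\{0\}$, and its solution is smooth there. It remains to put $w^+=y/(\tau(1-\sigma))$ and $\mu^+=\mu'/\tau$. ∎

Define

$$\mathcal N=\{(Ja,-\varphi Sa,0)\mid a\in\mathbb R^l,\ \langle Sa,a\rangle\ne0\}.$$

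On this set $p=-\varphi q$ and $\beta=\varphi$. Hence $\mathcal N\subset\mathcal U\times\{0\}$, and (4.4) shows that $G$ fixes every point of $\mathcal N$.

**Proposition 4.2** *Every point of $\mathcal U\times\{0\}$ has a neighborhood in $\mathcal E\times\mathbb R$ from which all iterates of $G$ are defined and converge to a point of $\mathcal N$.*

**Proof.** We first follow an orbit starting in $\mathcal U\times\{0\}$. By (4.4),

$$a^+=\frac\varphi\beta a,\qquad p^+=\frac{\varphi^2p}{1+\beta},\qquad q^+=\frac{\varphi^2q}{\beta^2},\qquad \beta^+=\chi(\beta).$$

By Lemma 4.2, the orbit stays in $\mathcal U\times\{0\}$, and $\beta_k\to\varphi$ geometrically. Thus $\prod_k(\varphi/\beta_k)$ converges to a nonzero number, and $a^k\to a^*$ with $\langle Sa^*,a^*\rangle\ne0$.

In the recursion (4.4) for $\mu^k$, the coefficient $\varphi/(1+\beta_k)$ tends to $\tau<1$. Hence $\mu^k$ converges to the solution of $\mu=\tau(\mu-Sa^*)$, which is $-\varphi Sa^*$. The orbit therefore converges to $u^*=(Ja^*,-\varphi Sa^*,0)\in\mathcal N$.

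We next verify the assumptions of Lemma 4.1 at $u^*$. Put

$$\omega=w-Ja\in W\cap\ker C,\qquad \nu=\mu+\varphi Sa,\qquad R=(\omega,\nu,\varepsilon).$$

Then $(a,R)$ are linear coordinates on $\mathcal E\times\mathbb R$. Near $u^*$, the map $G$ is smooth and fixes every point with $R=0$. Both estimates of Lemma 4.1 follow from the mean-value theorem, with $L$ the partial derivative of $R\circ G$ with respect to $R$ at $u^*$.

For $\varepsilon=0$, formulas (4.4) and the identity $\varphi-\beta=\tau\langle\nu,a\rangle/p$ give

$$\omega^+=0,\qquad \nu^+=\frac{\varphi}{1+\beta}\Big(\nu+\frac{\tau\langle\nu,a\rangle}{\beta p}Sa\Big).$$

Also, $\varepsilon^+=\tau\varepsilon$ identically. Thus $L$ is block triangular, with diagonal blocks $0$, $\tau$, and

$$\nu\mapsto\tau\nu-\tau^4\frac{\langle\nu,a^*\rangle}{\langle Sa^*,a^*\rangle}Sa^*.$$

Its eigenvalues belong to $\{0,\tau,\tau-\tau^4\}$, so Lemma 4.1 applies.

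We obtain an open ball about $u^*$ from which the iterates converge to points of $\mathcal N$. The original orbit enters this ball after finitely many steps. By continuity, so do all orbits with nearby starting points. ∎

We can now prove the main result of this section.

**Theorem 4.1** *Let $\bar\lambda$ be a critical multiplier, and let a unit vector $\bar\xi\in\ker H(\bar\lambda)$ satisfy (4.1).*

*(a) If $B[\bar\xi,\bar\xi]\ne0$, then from every starting point near $(\bar\xi,\bar\lambda)$ the Newton sequence is well-defined and converges to $(0,\lambda^*)$ for some critical $\lambda^*$. The primal ratio is $1/2$, and so is the dual ratio unless the dual sequence is constant.*

*(b) If $B[\bar\xi,\bar\xi]=0$, then there is an open set of starting points, of density one at $(\bar\xi,\bar\lambda)$, from which the Newton sequence is well-defined and converges to $(0,\bar\lambda)$. For these starting points, $x^k/\|x^k\|$ converges to $\bar\xi$ or $-\bar\xi$, the sequence $(\lambda^k-\bar\lambda)/\tau^k$ has a nonzero limit, and*

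$$\lim_{k\to\infty}\frac{\|x^{k+1}\|}{\|x^k\|}=\lim_{k\to\infty}\frac{\|\lambda^{k+1}-\bar\lambda\|}{\|\lambda^k-\bar\lambda\|}=\frac{\sqrt5-1}{2}.$$

*In both cases, $x^0$ may be replaced by any nonzero multiple.*

**Proof.** Part (a) follows from Proposition 4.1.

For (b), consider an orbit $(w^k,\mu^k,\tau^k\varepsilon)$ from Proposition 4.2, with $\varepsilon>0$. By Lemma 4.3 and scaling invariance, it represents the well-defined Newton sequence

$$x^k=z_k(\bar\xi+\tau^k\varepsilon w^k),\qquad \lambda^k=\bar\lambda+\tau^k\varepsilon\mu^k,\qquad z_{k+1}=(1-\sigma_k)z_k,$$

where $z_0\ne0$ is arbitrary. Since the orbit converges to a point of $\mathcal N$, the vectors $w^k$ are bounded, $\mu^k$ has a nonzero limit, and $1-\sigma_k\to\varphi/(1+\varphi)=\tau$. This gives all the asserted limits.

Let $\Omega$ be the interior of the set of $(w,\mu)\in\mathcal E$ for which these conclusions hold from the starting point $(\bar\xi+w,\bar\lambda+\mu)$. Let $\mathcal K$ be a compact subset of $\mathcal U$ lying on the unit sphere of $\mathcal E$. By Proposition 4.2 and compactness, $\varepsilon\mathcal K\subset\Omega$ for all sufficiently small $\varepsilon>0$.

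Since $\mathcal U$ is an open cone of full measure, $\mathcal K$ can be chosen to omit an arbitrarily small fraction of the sphere. Hence $\Omega$ has density one at $0$. Finally, the map $(z,w,\mu)\mapsto(z(\bar\xi+w),\bar\lambda+\mu)$ is a diffeomorphism for $z>0$. The image of $(0,\infty)\times\Omega$ is therefore open and has density one at $(\bar\xi,\bar\lambda)$. ∎

Part (a) contains the convergence and rate assertions of [11, Theorem 3.1]. We do not claim the transversality estimate of that theorem, which depends on its restriction on the first step.

In part (b), condition (2.3) fails. Moreover, $\dim B[\bar\xi]V<l$, so (2.4) fails for $\xi=\bar\xi$. It fails in every direction if $\operatorname{corank}\bar H<l$.

If $\operatorname{corank}\bar H=1$, the assumptions of part (b) can be read off from $\Delta$. In this case $B[\bar\xi,\bar\xi]=0$ is equivalent to $\Delta'(\bar\lambda)=0$ [11, Lemma 3.3]. With $\bar H_W$ the restriction of $\bar H$ to $W$, Schur's formula then gives

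$$\Delta(\bar\lambda+\mu)=-\det\bar H_W\,\langle C\bar H_W^{-1}C^{\rm T}\mu,\mu\rangle+O(\|\mu\|^3).$$

The matrix $K(\bar\xi,\bar\lambda)$ is invertible on $\mathcal E$ exactly when $C\bar H_W^{-1}C^{\rm T}$ is invertible. Thus part (b) applies to every critical multiplier of corank one with $\Delta'(\bar\lambda)=0$ and $\det\Delta''(\bar\lambda)\ne0$.

**Example 4.1** Return to Example 2.2, with $\bar\lambda=(1,0)$, and take $\bar\xi=(0,1,1)/\sqrt2$. This vector is feasible, $\operatorname{corank}\bar H=2=l$, and

$$B[\bar\xi]=\frac1{\sqrt2}\begin{pmatrix}0&2&-2\\1&0&0\end{pmatrix}$$

has rank $2$ and kernel spanned by $\bar\xi$. Hence (4.1) holds. By Theorem 4.1(b), the single multiplier $(1,0)$ attracts an open set of starting points.

Every other point of the ellipse satisfies (2.3), as noted in [11, Example 3.1]. By Proposition 4.1, near such a point and its null vector, any prescribed dual limit is reached only from a null set. In this sense $(1,0)$ is indeed the stronger attractor, as suggested in [11]. This conclusion is local: it does not determine the limits of the particular runs reported there, whose primal directions start near $(0,1,0)$.

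For $l\ge2$, multipliers violating (4.1) for every null vector are not covered by these results. Example 2.3 shows that some of them attract no Newton sequence at all.
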